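# The Gap of the k-Median Relaxation on Random Points in the Plane When k Is Large

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ points be drawn independently and uniformly from the unit square. Ahn, Cooper, Cornuéjols and Frieze proved that the relative gap between the $k$-median problem and its strong linear programming relaxation tends almost surely to $\gamma\approx .00284$ when $k\to\infty$ and $k=o(n/\log n)$. They asked what happens for larger $k$. We show that the limit is $\gamma$ whenever $k\to\infty$ and $k=o(n)$. When $k/n\to c\in(0,1)$, the limit is a continuous positive function $g(c)$, and we find its exact order at both ends:

$$g(c)-\gamma\asymp \frac{c^{2/3}}{(\log(1/c))^{1/3}}\quad(c\to0),\qquad g(c)\asymp(1-c)^2\quad(c\to1).$$

In particular, $\gamma$ is not the largest limiting gap. Finally, if $k\to\infty$ and $(n-k)/n^{2/3}\to\tau\in[0,\infty]$, the probability that there is no gap tends to $e^{-\kappa\tau^3}$, for a constant $\kappa>0$.

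## 1. Introduction

The strong linear programming relaxation is the usual source of lower bounds in exact algorithms for the $k$-median problem. Its quality on random points in the plane is understood when each median serves many more than $\log n$ points. This paper treats the larger values of $k$, for which fluctuations in the density of the points matter.

Let $X_1,\dots,X_n$ be independent and uniform in $[0,1]^2$, and put $d_{ij}=|X_i-X_j|$. The relaxation is

$$z_{LP}(k)=\min\Big\{\sum_{i,j}d_{ij}y_{ij}:\ \sum_jy_{ij}=1,\ \ \sum_jx_j=k,\ \ 0\le y_{ij}\le x_j\le1\Big\}.$$

Requiring $x_j\in\{0,1\}$ gives the $k$-median value $z_{IP}(k)$. We call $x_j$ the *mass* at $X_j$, and say that *client* $i$ sends $y_{ij}$ of its demand to $j$. For $k<n$ the relative gap is

$$\Gamma_n(k)=\frac{z_{IP}(k)-z_{LP}(k)}{z_{IP}(k)}.$$

Suppose that $k\to\infty$ and $k=o(n/\log n)$. Papadimitriou [14] and Zemel [21] showed that $z_{IP}\sim\beta n/\sqrt k$ almost surely, where $\beta=.3771967\ldots$ is the mean distance to the center in a regular hexagon of unit area. Ahn, Cooper, Cornuéjols and Frieze [1] showed that $z_{LP}\sim\alpha n/\sqrt k$ almost surely, where $\alpha=2/(3\sqrt\pi)$. Hence $\Gamma_n(k)\to\gamma:=1-\alpha/\beta$. The range $k\ge n/\log n$ is the first open problem listed in [1].

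For $k$ proportional to $n$, the existence of a limit for the integer problem goes back to Hochbaum and Steele [9]. See also McGivney and Yukich [12] and, for concentration, Rhee and Talagrand [18]. Those results do not concern the relaxation. Awasthi et al. [2] and Del Pia and Ma [4] study its exactness in a different model, with planted clusters.

In Section 2 we show that $\Gamma_n(k)$ is almost surely close to a function $g(k/n)$, uniformly when $\min(k,n-k)$ is much larger than $\sqrt{n\log n}$. Our main result, Theorem 2, gives the order of $g(c)-\gamma$ for small $c$ and of $g(c)$ for $c$ near 1.

The behavior for small $c$ comes from a difference between the two programs. Section 3 shows that density fluctuations lower the value of the relaxation by a fraction of exact order $c^{2/3}(\log(1/c))^{-1/3}$. Section 4 shows that they change the integer value by a fraction of only $O(c\log^3(1/c))$. Section 5 treats $k$ near $n$. It shows that, for $k\to\infty$, the relaxation is exact with probability tending to one if and only if $n-k=o(n^{2/3})$. Section 6 gives consequences for plant location.

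We write $A\lesssim B$ or $A=O(B)$ for a bound with an absolute constant, and $A\asymp B$ if $A/B$ lies between two positive absolute constants. A sequence of events holds *almost surely* (a.s.) if with probability one only finitely many fail. A subscript $*$ stands for either $LP$ or $IP$.

We end this section with three known tools. We also use the Mecke formula and the generating functional of the Poisson process [10].

**Lemma 1.** (a) (McDiarmid [11].) If a function $F$ of $n$ independent variables changes by at most $b$ when one variable changes, then $\Pr(|F-\mathbb EF|\ge t)\le2e^{-2t^2/(nb^2)}$.

(b) (Bernstein's inequality; see [17].) If $P$ is a Poisson process of intensity $m$ on a region of finite area and $u$ is bounded, then

$$\Pr\Big(\Big|\frac1m\sum_{p\in P}u(p)-\int u\Big|\ge t\Big)\le2\exp\Big(-\frac{mt^2}{2\|u\|_2^2+2t\|u\|_\infty/3}\Big).$$

**Lemma 2** (Friesecke, James and Müller [7, Theorem 3.1], combined with the Poincaré inequality). Let $Q$ be a square of side $\ell$ and let $\Psi:Q\to\mathbb R^2$ be Lipschitz. There is a rigid motion $T$ with

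$$\|\Psi-T\|_{L^2(Q)}\lesssim\ell\,\|\operatorname{dist}(\nabla\Psi,SO(2))\|_{L^2(Q)}.$$

**Lemma 3** (weak duality, as in [1]). If $\sum_jy_{ij}=1$ and $0\le y_{ij}\le x_j$, then for all real $u_i$,

$$\sum_{i,j}d_{ij}y_{ij}\ge\sum_iu_i-\sum_jx_j\sum_i(u_i-d_{ij})^+.$$

*Proof.* Sum the inequalities $(u_i-d_{ij})y_{ij}\le(u_i-d_{ij})^+x_j$. ∎

## 2. The Euclidean model with many medians

The first theorem identifies the limit, and the second describes it.

**Theorem 1.** There are positive convex functions $\varphi_{LP},\varphi_{IP}$ on $(0,1)$ and a constant $C$ with the following property. Almost surely, for all $k$ with $\min(k,n-k)\ge C\sqrt{n\log n}$,

$$z_*(k)=\sqrt n\,\varphi_*(k/n)\Big(1+O\Big(\frac{\sqrt{n\log n}}{\min(k,n-k)}\Big)\Big).$$

Hence, with $g=1-\varphi_{LP}/\varphi_{IP}$, these $k$ satisfy $\Gamma_n(k)=g(k/n)+O(\sqrt{n\log n}/\min(k,n-k))$.

**Theorem 2.** The function $g$ is continuous and positive on $(0,1)$.

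(a) As $c\to0$,

$$\alpha-\sqrt c\,\varphi_{LP}(c)\asymp\frac{c^{2/3}}{(\log(1/c))^{1/3}},\qquad \sqrt c\,\varphi_{IP}(c)=\beta+O(c\log^3(1/c)).$$

Consequently $g(c)-\gamma\asymp c^{2/3}(\log(1/c))^{-1/3}$.

(b) As $c\to1$, $g(c)\asymp(1-c)^2$.

**Corollary 1.** If $k\to\infty$ and $k=o(n)$, then $\Gamma_n(k)\to\gamma$ a.s. If also $k\ge n^{7/10}\log n$, then a.s.

$$\Gamma_n(k)-\gamma\asymp(k/n)^{2/3}(\log(n/k))^{-1/3}.$$

*Proof.* For $k\ge n^{7/10}\log n$, the error in Theorem 1 is of smaller order than the term in Theorem 2(a). For smaller $k$, the convergence is proved in [1]. ∎

To prove the theorems we replace the constraint on the total mass by a price $f>0$. For a finite set $Y$ in the plane or a flat torus, put

$$F_*(Y,f)=\min_k\,(z_*(k)+fk),$$

where $z_*$ is computed on $Y$, and $k$ is real in the LP case. Set $F_*(\emptyset,f)=0$. The constraints $x_j\le1$ can be dropped without changing the optimal solutions. The function $F_*(Y,\cdot)$ is concave and piecewise affine, and $F_*(Y,f)/f$ is nonincreasing and at most $|Y|$.

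The next two lemmas follow the boundary functional method of Redmond and Yukich [16].

**Lemma 4.** Let $L\ge1$, let $Y$ lie in a rectangle $Q$ with sides at most $L$, and suppose that $b$ points of $Y$ are within distance 1 of $\partial Q$. There is $T\subseteq Y$ with $|T|\le b+O(L)$ such that $\operatorname{dist}(p,T)\le\operatorname{dist}(p,\partial Q)$ for all $p\in Y$.

*Proof.* Start with those $b$ points. For each $j\ge0$ with $2^j\le L$, add a maximal $2^j$-separated subset of the points whose distance to $\partial Q$ is in $(2^j,2^{j+1}]$. This subset has $O(L/2^j)$ elements. ∎

**Lemma 5.** There are concave functions $v_*(f)\le f$, with $v_*(f)/f$ nonincreasing, such that a Poisson process $P$ of intensity 1 on a square or square torus of side $L\ge1$ satisfies

$$\mathbb EF_*(P,f)=L^2v_*(f)+O(fL)\qquad\text{for all }f>0.$$

*Proof.* On a square $Q$, define $F^\partial$ by also allowing each client $p$ to send demand to the boundary, at unit cost $\operatorname{dist}(p,\partial Q)$. Opening the set $T$ of Lemma 4 gives

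$$F^\partial\le F^{\rm torus}\le F^{\rm square}\le F^\partial+f(b+O(L)).$$

Let $A(L)$ and $A^\partial(L)$ be the means of $F^{\rm square}/L^2$ and $F^\partial/L^2$. Then $0\le A(L)-A^\partial(L)\lesssim f/L$.

Tile a square of side $L'$ by squares of side $L$, leaving an area $O(LL')$. Under this subdivision $F^{\rm square}$ is subadditive and $F^\partial$ is superadditive, and each leftover point costs between $0$ and $f$. Thus $\limsup_{L'}A(L')\le A(L)$ and $\liminf_{L'}A^\partial(L')\ge A^\partial(L)$. The two means therefore have a common limit $v_*(f)$, which lies in $[A^\partial(L),A(L)]$ for every $L$. The other properties pass to the limit. ∎

Most of the work lies in the following estimates. Put $f_0=4/(27\beta^2)=1.041\ldots$

**Theorem 3.**

(a) As $m\to\infty$, $\ 1-m^{-1/2}v_{LP}(\tfrac\pi3m^{3/2})\asymp m^{-2/3}(\log m)^{-1/3}$.

(b) As $m\to\infty$, $\ m^{-1/2}v_{IP}(f_0m^{3/2})=1+O(m^{-1}\log^3m)$.

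(c) For every $f>0$, $v_{IP}(f)>v_{LP}(f)$. As $f\to0$,
$$v_*(f)=f-\pi f^3/6+O(f^5),\qquad v_{IP}(f)-v_{LP}(f)\asymp f^7.$$

The three parts are proved in Sections 3, 4 and 5, without using Theorems 1 and 2. We now define

$$\varphi_*(c)=\sup_{f>0}\,(v_*(f)-cf).$$

**Proof of Theorem 2.** By Theorem 3, for $0<c<1$ the supremum is positive and is attained at some $f_*=f_*(c)>0$. The function $\varphi_*$ is convex, hence continuous. Using each maximizer in the other supremum gives

$$(v_{IP}-v_{LP})(f_{LP})\le\varphi_{IP}(c)-\varphi_{LP}(c)\le(v_{IP}-v_{LP})(f_{IP}).\tag{1}$$

In particular $g(c)>0$.

(a) Write $f=\lambda m^{3/2}$, with $\lambda=\pi/3$ for the LP and $\lambda=f_0$ for the IP. The function $\sqrt m-c\lambda m^{3/2}$ is largest at $m=1/(3\lambda c)$. Its value there is $\alpha/\sqrt c$ or $\beta/\sqrt c$, respectively. Applying Theorem 3 at this $m$ gives the required lower bounds on $\varphi_*$.

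The true maximizer satisfies $v_*(f_*)\ge\varphi_*(c)\gtrsim c^{-1/2}$ and $v_*(f_*)\ge cf_*$. So it too has $m\asymp1/c$, and applying Theorem 3 there gives the upper bounds.

(b) Since $v_*(f_*)/f_*>c$ and $v_*(f)/f$ is nonincreasing, Theorem 3(c) gives $f_*\lesssim\sqrt{1-c}$. Trying $f=\sqrt{1-c}$ gives $(1-c)^{3/2}\lesssim\varphi_*(c)\le(1-c)f_*$. Hence $f_*\asymp\sqrt{1-c}$ and $\varphi_*(c)\asymp(1-c)^{3/2}$. By (1), $\varphi_{IP}-\varphi_{LP}\asymp(1-c)^{7/2}$. ∎

This proof also shows that $\varphi_*(c)\asymp c^{-1/2}(1-c)^{3/2}$ on all of $(0,1)$. By convexity, the one-sided derivatives then satisfy

$$|\varphi_*'(c)|\lesssim\varphi_*(c)/\min(c,1-c).\tag{2}$$

**Proof of Theorem 1.** Let $Y=\{\sqrt nX_i\}$ and $Z_*(k)=\sqrt n\,z_*(k)$.

Adding a point raises $F_*$ by at most $f$. Deleting a point $p$ raises it by at most $5f$. To see this, divide the plane into six $60^\circ$ sectors at $p$. In each nonempty sector, add mass $x_p$ to the point $p'$ nearest to $p$. Every client in that sector is at least as close to $p'$ as to $p$.

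Coupling $Y$ with a Poisson sample now gives $\mathbb EF_*(Y,f)=nv_*(f)+O(f\sqrt n)$, by Lemma 5. By Theorem 3, $nv_*(f)/f$ decreases continuously from $n$ to $0$. Apply Lemma 1(a) at prices where it takes the values $1,\dots,n-1$, and use the monotonicity of $F_*/f$ for all other prices. For some $\Delta\asymp\sqrt{n\log n}$, we obtain a.s.

$$|F_*(Y,f)-nv_*(f)|\le f\Delta\qquad\text{for all }f>0.\tag{3}$$

We have $Z_*(k)\ge\sup_f(F_*(Y,f)-fk)$. Equality holds for the LP, since $Z_{LP}$ is convex and nonincreasing. Thus

$$Z_*(k)\ge n\varphi_*\Big(\frac{k+\Delta}n\Big),\qquad Z_{LP}(k)\le n\varphi_{LP}\Big(\frac{k-\Delta}n\Big).\tag{4}$$

The function $Z_{IP}$ need not be convex, so its upper bound takes one more step. Given an integer $k'\in[1,n)$, a supporting line of the convex envelope of $Z_{IP}$ gives a price $f>0$ with optimal sets $S_-,S_+$ such that $|S_-|\le k'\le|S_+|$. Sweeping a vertical line across the square, we find a division into rectangles $Q_1,Q_2$ with

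$$|S_-\cap Q_1|+|S_+\cap Q_2|=k'.$$

Let $T$ be the union of the sets given by Lemma 4 for $Q_1$ and $Q_2$. By the Chernoff bound, a.s. every horizontal or vertical strip of width 1 has $O(\sqrt n)$ points. So $|T|\le M$ for an integer $M=O(\sqrt n)$ independent of $k'$.

Put $S=(S_-\cap Q_1)\cup(S_+\cap Q_2)\cup T$, and define $S'$ by exchanging $S_-$ and $S_+$. A client formerly served across the line can use $T$ at no greater cost. Hence the costs of $S$ and $S'$ at price $f$ sum to at most $2F_{IP}+2fM$. Each is at least $F_{IP}$, so $S$ costs at most $F_{IP}+2fM$. Since $k'\le|S|\le k'+M$, taking $k'=k-M$ and using (3) gives

$$Z_{IP}(k)\le F_{IP}+2fM-fk'\le n\varphi_{IP}\Big(\frac{k-3M-\Delta}n\Big).$$

Together with (2) and (4), this proves the theorem. ∎

## 3. The relaxation when k/n is small

Here we prove Theorem 3(a). We first fix a normalization that is also used in Section 4.

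Let $m$ be large, let $L$ be the power of two in $[m^2,2m^2)$, and let $P$ be a Poisson process of intensity $m$ on the torus $\mathbb T$ of side $L$. Let $\mu$ give weight $1/m$ to each point of $P$, and put

$$\nu=\mu-\text{Lebesgue measure},\qquad\sigma=\sqrt{(\log m)/m}.$$

We write $\nu(u)=\int u\,d\nu$. Let $W_*$ be the optimum when clients are weighted by $\mu$ and mass has price $\lambda$, where $\lambda=\pi/3$ for the LP and $\lambda=f_0$ for the IP. Rescaling Lemma 5 gives

$$m^{-1/2}v_*(\lambda m^{3/2})=\mathbb EW_*/L^2+O(m^{-3/2}).\tag{5}$$

Call a deterministic family of functions on $\mathbb T$ *small* if its members are bounded by $O(1)$ and it is covered by $m^{O(1)}$ balls of radius $m^{-10}$ in the supremum norm. A *unit square* will mean a cell of the integer grid.

**Lemma 6.** Given a small family, the following hold with probability $1-O(m^{-100})$.

(a) Every $u$ in the family satisfies $|\nu(u)|\lesssim\sigma\|u\|_2+\sigma^2$.

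(b) For some fixed power of two $a_0\asymp\sigma$, every dyadic square $I$ of side $a\in[a_0,1]$ satisfies $|\nu(I)|\lesssim\sigma a$ and $a^2/2\le\mu(I)\le2a^2$.

(c) For every unit square or unit disc $U$ and every $C^1$ function $u$,
$$|\nu(u1_U)|\lesssim\sigma\log m\cdot\sup_U(|u|+|\nabla u|).$$

*Proof.* Parts (a) and (b) follow from Lemma 1(b) and a union bound, taking $a_0/\sigma$ large enough. In (a) we apply the bound to a net, and use $\mu(\mathbb T)\le2L^2$ to pass to the whole family.

Part (c) follows deterministically from (b). Scale so that the supremum is 1. Let $u_a$ be obtained by averaging $u1_U$ over dyadic squares of side $a$. The oscillations of $u1_U$ on these squares sum to $O(1/a)$. Hence $|\nu(u_{a/2}-u_a)|\lesssim\sigma$ for $a\ge2a_0$, and $|\nu(u1_U-u_{a_0})|\lesssim a_0$. Also $|\nu(u_1)|\lesssim\sigma$. Sum over the $O(\log m)$ scales. ∎

We apply the lemma to the union of the finitely many small families named below, and call the resulting event *good*. Whenever we neglect its complement in an expectation, the variable concerned has second moment $O(m^{40})$. By Cauchy–Schwarz, the error is $O(m^{-30})$.

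**Lemma 7.** On the good event, an optimal solution for $W_*$ sends no demand farther than 6, and has mass $O(1)$ in each unit square.

*Proof.* Suppose that $p$ sends demand farther than 6. By optimality, the mass within distance 6 of $p$ is $1-s$ for some $s>0$. In the integer case $s=1$. Add mass $s$ at $p$. Each client in the unit square of $p$ can then save $s(6-2\sqrt2)$. The total saving is at least $s(3-\sqrt2)>s\lambda$, a contradiction.

Next, suppose a unit square has mass greater than 1, and replace all of it by mass 1 at one of its points. The affected clients have total weight $O(1)$, so the connection cost rises by $O(1)$. By optimality, the mass saved is $O(1)$. ∎

Let $B$ be the indicator of the unit disc and let $K(p)=(1-|p|)^+$, so that $\int K=\pi/3$. We use Fourier coefficients $\hat u(\omega)=\int u(p)e^{-i\omega\cdot p}dp$ for $\omega\in(2\pi/L)\mathbb Z^2$. With $s=|\omega|$,

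$$\hat B(\omega)=2\pi J_1(s)/s,\qquad \hat K(\omega)=2\pi s^{-3}\int_0^stJ_1(t)\,dt.$$

The positive zeros $j_1<j_2<\cdots$ of the Bessel function $J_1$ are simple, with $j_1>3$ and $j_{l+1}-j_l\to\pi$. Put $\tau(\omega)=\min_l\big||\omega|-j_l\big|$. The standard asymptotics of Bessel functions [20], with $\int_0^stJ_1=\int_0^sJ_0-sJ_0(s)$, give

$$|\hat K(\omega)|\lesssim(1+|\omega|)^{-5/2},\qquad|\hat B(\omega)|\gtrsim(1+|\omega|)^{-3/2}\tau(\omega).\tag{6}$$

On the circle $|\omega|=j_1$ we have $\hat B=0$. On the same circle $\hat K>0$, because $J_1>0$ on $(0,j_1)$. This is what the relaxation exploits. A wave of mass at such a frequency leaves the mass in every unit disc unchanged, but it can still bring mass closer to the clients.

Put

$$\delta=\sigma^{2/3},\qquad\varepsilon=\frac1{m\delta}=m^{-2/3}(\log m)^{-1/3}.$$

Then $m\delta^3=\log m$, $\ \delta^2=\varepsilon\log m$ and $\sigma^2=o(\varepsilon)$. Every annulus of frequencies below is much wider than the mesh $2\pi/L$. We may therefore estimate the sums $L^{-2}\sum_\omega$ by integrals, up to constant factors.

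**Lemma 8.** $1-\mathbb EW_{LP}/L^2\gtrsim\varepsilon$.

*Proof.* Let $\hat G$ be the indicator of $\{\omega:||\omega|-j_1|\le\delta\}$. Then

$$\|G\|_2^2\asymp\delta,\quad(K*G)(0)\asymp\delta,\quad\|B*G\|_2^2\lesssim\delta^3,\quad|(B*G)(0)|\lesssim\delta^2.\tag{7}$$

Let $\xi=\eta\delta^{-2}\,G*\nu$, where $\eta>0$ is a small constant. The translates of $G$ form a small family, so on the good event $\|G*\nu\|_\infty\lesssim\sigma\sqrt\delta=\delta^2$. Thus $|\xi|\le1/2$ if $\eta$ is small. Also $\int\xi=0$.

For the moment, allow mass anywhere on $\mathbb T$, and give it density $(1+\xi)/\pi$. Its price is $L^2/3$. For a client $p$, let $M(t)$ be the mass within distance $t$, and define $t_p$ by $M(t_p)=1$. Since $t\le M'(t)\le3t$, we have $t_p\asymp1$ and

$$|t_p-1|\lesssim|M(1)-1|=|(B*\xi)(p)|/\pi.$$

Using all the mass within distance $t_p$, the client pays

$$\int_0^{t_p}(1-M)=1-\int_0^1M+\int_1^{t_p}(1-M)=\frac23-\frac{(K*\xi)(p)}\pi+O\big((B*\xi)(p)^2\big).$$

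We now move the mass to $P$. By Lemma 6(b), each location $q$ has a point of $P$ within $O(\sigma)$ in each of the four quadrants around it. So $q$ is a convex combination of these points. Split the mass at $q$, and all demand sent to $q$, according to this combination. Feasibility is preserved. The mean distance from $p$ to the replacements of $q$ is at most

$$\sqrt{|p-q|^2+O(\sigma^2)}\le|p-q|+O(\sigma^2/|p-q|).\tag{8}$$

Integrating over $q$, we see that each client pays $O(\sigma^2)$ more. Since $\int K*\xi=0$, on the good event

$$W_{LP}\le\tfrac13L^2+\big(\tfrac23+O(\sigma^2)\big)\mu(\mathbb T)-\tfrac1\pi\nu(K*\xi)+O\big(\mu((B*\xi)^2)\big).$$

The Mecke formula and (7) give

$$\mathbb E\,\nu(K*\xi)=\eta\delta^{-2}L^2\,\frac{(K*G)(0)}m\asymp\eta\varepsilon L^2,$$

$$\mathbb E\,\mu((B*\xi)^2)=\eta^2\delta^{-4}L^2\Big(\frac{\|B*G\|_2^2}m+\frac{(B*G)(0)^2}{m^2}\Big)\lesssim\eta^2\varepsilon L^2.$$

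The lemma follows on fixing $\eta$ small enough. ∎

For the matching bound we perturb the constant dual solution of [1]. Let $u$ be a stationary random function on $\mathbb T$ with mean zero and covariance $\sum_\omega s_u(\omega)e^{i\omega\cdot(q-q')}$. We call $s_u$ its *spectrum*, and put

$$[u]^2=\sum_\omega(1+|\omega|)^{9/4}s_u(\omega).$$

We need the following form of Sobolev's inequality, in which $Q$ ranges over the unit squares:

$$\mathbb E\sum_Q\sup_Qu^2\lesssim L^2[u]^2.\tag{9}$$

To verify it, write $u=J*w$, where $J$ is the Bessel potential kernel of order $9/8$ on $\mathbb R^2$ and $w$ is periodic. Then $\mathbb E\|w\|_2^2\asymp L^2[u]^2$. The kernel is $O(|y|^{-7/8})$ near zero and $O(e^{-|y|})$ at infinity, so $\int J^2e^{|y|}dy<\infty$. Cauchy–Schwarz gives $u(q)^2\lesssim\int w(q-y)^2e^{-|y|}dy$, and (9) follows.

**Lemma 9.** There are stationary random trigonometric polynomials $h$ and $H_2$, of mean zero, with $[h]^2\lesssim\varepsilon$ and $[H_2]^2\lesssim1$. All frequencies of $h$ satisfy $|\omega|\le m^{1/8}$, and on the good event

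$$K*\nu+B*h\le O(\varepsilon)(1+|H_2|)\quad\text{everywhere on }\mathbb T.$$

*Proof.* Put $N=m^{1/100}$. Write $K=K_1+K_2+K_3$ by restricting $\hat K$ to the sets

$$A_1=\{|\omega|\le m^{1/8},\ \tau(\omega)>\delta|\omega|^{5/2}\},\qquad A_2=\{|\omega|\le N,\ \tau(\omega)\le\delta|\omega|^{5/2}\},$$

and to the remaining frequencies, respectively. The annulus removed from $A_1$ around $j_l$ has radius $\asymp l$ and width $\asymp\delta l^{5/2}=o(1)$.

*Step 1: the terms $K_1$ and $K_3$.* Define $\psi$ by $\hat\psi=\hat K/\hat B$ on $A_1$ and $\hat\psi=0$ elsewhere. Then $K_1=B*\psi$. The spectrum of $\psi*\nu$ is $|\hat\psi|^2/(mL^2)$, and (6) gives $|\hat\psi|^2\lesssim(1+|\omega|)^{-2}\tau^{-2}$. Therefore

$$[\psi*\nu]^2\lesssim\frac1m\sum_{l\ge1}\frac{l^{9/4}\cdot l^{-2}\cdot l}{\delta l^{5/2}}\lesssim\varepsilon.\tag{10}$$

Similarly,

$$\|K_2\|_2^2\lesssim\sum_ll^{-5}\cdot l\cdot\delta l^{5/2}\lesssim\delta,\qquad\|K_3\|_2^2\lesssim\delta N^{-1/2}+m^{-3/8}\lesssim\delta N^{-1/2}.$$

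Each $K_i$ is bounded by $O(1)$, and the translates of $K_3$ form a small family. On the good event,

$$\|K_3*\nu\|_\infty\lesssim\delta^2N^{-1/4}+\sigma^2=o(\varepsilon).\tag{11}$$

*Step 2: a one-sided bound for $K_2*\nu$.* A supremum bound for this term would lose a factor $\log m$. We use instead a Poisson analogue of a Riesz product. Let $\chi=-\eta\delta K_2$, with $\eta>0$ a small constant. Then $\chi$ is even, $|\chi|<1$ and $\int\chi=0$. Define $H$ by

$$\prod_{p\in P}(1+\chi(q-p))=1+\sum_{p\in P}\chi(q-p)+H(q).$$

The product is nonnegative, and the sum equals $-(\eta/\varepsilon)(K_2*\nu)(q)$. Hence

$$K_2*\nu\le(\varepsilon/\eta)(1+H).\tag{12}$$

The identity $\mathbb E\prod_{p\in P}(1+u(p))=\exp(m\int u)$ shows that $H$ has mean zero. It also shows that the covariance of $H$ is $e^R-1-R$, where $R=m\,\chi*\chi$. Writing $s(\omega)=m|\hat\chi(\omega)|^2/L^2$, we obtain

$$s_H=\sum_{r\ge2}s^{*r}/r!,\tag{13}$$

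where $s^{*r}$ is the $r$-fold convolution of $s$. The total mass of $s$ is $a=m\|\chi\|_2^2\lesssim\eta^2\log m$. Fix $\eta$ so that $e^a\le N$.

*Step 3: $H$ has little spectrum near the zeros of $\hat B$.* Let

$$U=\{|\omega|\le N^2,\ \tau(\omega)\le N^{-16}\}.$$

A neighborhood of width $O(1/L)$ of this union of annuli has area $O(N^{-12})$.

Take independent uniform points on two circles about the origin, of radii $r_1,r_2\ge1$. We claim that their sum lies in a given Borel set of area $A$ with probability $O(\sqrt A)$. The map from the two angles to the sum has Jacobian $r_1r_2|\sin(\theta_1-\theta_2)|$, and it is at most two-to-one where this is nonzero. Treating separately the angles with $|\sin(\theta_1-\theta_2)|\le t$ bounds the probability by $O(t+A/t)$. Taking $t=\sqrt A$ proves the claim.

Spread each atom of $s$ uniformly over its cell of the frequency lattice. The result has density $O(m\delta^2|\omega|^{-5})$ and is supported within $O(1/L)$ of the annuli defining $A_2$. It is therefore dominated by a rotation-invariant measure on $\{|\omega|\ge1\}$ of mass $O(m\delta^3)=O(\log m)$. By the claim,

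$$(s*s)(U+\omega)\lesssim N^{-6}\log^2m\qquad\text{for every }\omega.$$

Convolving with the remaining factors in (13) gives

$$s_H(U)\lesssim e^aN^{-6}\log^2m\le N^{-5}\log^2m.\tag{14}$$

*Step 4: the choice of $h$.* Let $H_1$ be the part of $H$ with frequencies in $\{|\omega|\le N^2\}\setminus U$, and put $H_2=H-H_1$. The measure $s^{*r}$ is supported in $|\omega|\le rN$. By (13), (14) and $a\le\log N$,

$$[H_2]^2\lesssim N^{9/2}N^{-5}\log^2m+\sum_{r>N}(rN)^3\frac{a^r}{r!}=o(1).$$

On the frequencies of $H_1$, (6) gives $|\hat B|\gtrsim N^{-19}$. So $H_1=B*\zeta$, where $\zeta$ has the same frequencies and

$$[\zeta]^2\lesssim N^{9/2}N^{38}e^a\le N^{44}\le1/\varepsilon.$$

Put $h=-\psi*\nu-(\varepsilon/\eta)\zeta$. With (10), this gives $[h]^2\lesssim\varepsilon$. By (12),

$$K*\nu+B*h\le(\varepsilon/\eta)(1+H_2)+K_3*\nu,$$

and (11) completes the proof. ∎

**Proof of Theorem 3(a).** By (5) and Lemma 8, it remains to show that $\mathbb EW_{LP}\ge L^2(1-O(\varepsilon))$.

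Work on the good event, and let $x$ be the mass distribution of an optimal solution. Let $\bar h$ be $h$ truncated to $[-1,1]$, so that $|\bar h-h|\le h^2$. Lemma 3 with $u=1+\bar h$ gives

$$W_{LP}\ge\mu(1+\bar h)-\int\Big(\rho-\frac\pi3\Big)dx,\qquad\rho(q)=\int(1+\bar h(p)-|p-q|)^+d\mu(p).\tag{15}$$

For a unit square $Q$, let $a_Q$ and $b_Q$ be the suprema of $|h|$ and $|\nabla h|$ within distance 3 of $Q$. Put

$$e_Q=a_Q^2+\sigma\log m\,(a_Q+b_Q).$$

Lemma 6(c) gives $\mu(\bar h1_Q)\ge\int_Qh-O(e_Q)$.

To bound $\rho$, use the elementary inequality

$$(1+t-d)^+\le(1-d)^++t\,1_{\{d\le1\}}+|t|\,1_{\{|d-1|\le|t|\}}.$$

By Lemma 6(b), the annulus $\{p:||p-q|-1|\le t\}$ has $\mu$-measure $O(t+\sigma)$ for $0\le t\le1$. Applying Lemma 6(c) to the middle term, we obtain for $q\in Q$

$$\rho(q)-\pi/3\le(K*\nu+B*h)(q)+O(e_Q).$$

Now Lemmas 7 and 9 turn (15) into

$$W_{LP}\ge\mu(\mathbb T)+\int h-O\Big(\sum_Q\big(e_Q+\varepsilon+\varepsilon\sup_Q|H_2|\big)\Big).$$

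The first two terms together have mean $L^2$. Each partial derivative of $h$ satisfies $[\partial h]\le m^{1/8}[h]$. By (9) and Cauchy–Schwarz, the mean of the sum is at most a constant times

$$L^2\big(\varepsilon+\sigma\log m\cdot m^{1/8}\sqrt\varepsilon\big)=L^2\big(\varepsilon+m^{-17/24+o(1)}\big)\lesssim\varepsilon L^2.\qquad∎$$

## 4. The integer program when k/n is small

We keep the notation $P,\mu,\nu,\sigma,L$ and prove Theorem 3(b). A good integer solution must resemble a triangular lattice, and this leaves it little freedom to follow $\nu$.

Lemma 10 is a quantitative form of L. Fejes Tóth's theorem on sums of moments [6]. For stability results of this kind, see G. Fejes Tóth [5] and Bourne and Cristoferi [3]. We prove the version we need. Rigidity estimates such as Lemma 2 are an established tool in crystallization problems; see Theil [19] and Muratov and Simon [13].

Let $S\subset\mathbb T$ have $O(1)$ points in each unit square, and suppose that every point of $\mathbb T$ is within distance 8 of $S$. By Lemmas 6(b) and 7, an optimal set has these properties on the good event. Extend $S$ periodically to the plane, and put $u_S(p)=\operatorname{dist}(p,S)$.

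A *wedge* is the triangle spanned by a point $s\in S$ and one side of its Voronoi cell. It has three parameters: its height $h$ from $s$, its angle $\theta$ at $s$, and the signed angle $t$ from its altitude to its angle bisector at $s$. Put

$$I_j(\theta,t)=\int_{t-\theta/2}^{t+\theta/2}\sec^jy\,dy,\qquad h^*=\frac{I_2}{I_3},\qquad\Phi(\theta,t)=\frac{I_2^3}{6I_3^2}.$$

Polar coordinates give

$$\int_{\rm wedge}(1-u_S)=\frac{h^2I_2}2-\frac{h^3I_3}3=\Phi(\theta,t)-\frac{I_3}6(h-h^*)^2(2h+h^*).\tag{16}$$

Let $h_0=h^*(\pi/3,0)$, and let $\Lambda$ be the triangular lattice of spacing $2h_0$. At $(\pi/3,0)$ we have $\beta=2I_3/(3I_2)^{3/2}$, so $f_0=6\Phi(\pi/3,0)$. Hence the hexagonal cell $V$ of the origin in $\Lambda$ satisfies

$$f_0+\int_V|p|\,dp=\operatorname{area}(V).\tag{17}$$

The *defect* of a wedge is $\min\{1,(h-h_0)^2+(\theta-\pi/3)^2+t^2\}$. Let $D$ be the total defect of the wedges on $\mathbb T$.

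**Lemma 10.** $f_0|S|+\int_{\mathbb T}u_S-L^2\gtrsim D$.

*Proof.* The function $\Phi$ is even in $t$. For $t\ge0$, put $a=\sec(t-\theta/2)$ and $b=\sec(t+\theta/2)$. Then $a\le b$ and

$$\partial_t\log\Phi=\frac{b-a}{I_3}\Big(3(a+b)\frac{I_3}{I_2}-2(a^2+ab+b^2)\Big).$$

The ratio $I_3/I_2$ is the average of $\sqrt{1+y^2}$ over $[\tan(t-\theta/2),\tan(t+\theta/2)]$. By strict convexity it is less than $(a+b)/2$. Since $3(a+b)^2\le4(a^2+ab+b^2)$, the bracket is negative, even at $t=0$. So $\Phi$ decreases in $|t|$. Moreover, $\Phi(\theta,0)-\Phi(\theta,t)\gtrsim t^2$ when $|\theta-\pi/3|\le1/10$, because there $b-a\asymp t$ for small $t$.

Next let $R=h^*(\theta,0)\sec(\theta/2)$. The same description of $I_3/I_2$ gives

$$\frac1R=\int_0^1\sqrt{1-(1-y^2)\sin^2(\theta/2)}\,dy,$$

so $R>1$ and $R'>0$ on $(0,\pi)$. Differentiating (16) at its maximizer $h=h^*$ gives $\partial_\theta\Phi(\theta,0)=R^2/2-R^3/3$. Hence $\partial_\theta^2\Phi(\theta,0)=R(1-R)R'<0$.

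Let $c_1+c_2\theta$ be the tangent to $\Phi(\cdot,0)$ at $\pi/3$. It exceeds $\Phi(\theta,0)$ by at least a constant times $(\theta-\pi/3)^2$. Also $c_1>0$, since $\Phi(0+,0)=0$.

Thus $c_1+c_2\theta-\int_{\rm wedge}(1-u_S)$ is a sum of three nonnegative terms:

$$\big(c_1+c_2\theta-\Phi(\theta,0)\big)+\big(\Phi(\theta,0)-\Phi(\theta,t)\big)+\tfrac16I_3(h-h^*)^2(2h+h^*).$$

If $|\theta-\pi/3|>1/10$ or $|t|>1/10$, the first two terms sum to at least a positive constant. Otherwise the three terms control $(\theta-\pi/3)^2$, $t^2$ and $(h-h^*)^2$, and $h^*=h_0+O(|\theta-\pi/3|+|t|)$. In both cases the sum is at least a constant $c_3>0$ times the defect.

By Euler's formula on the torus, there are at most $6|S|$ wedges. Their angles sum to $2\pi|S|$. Summing over the wedges,

$$L^2-\int u_S\le(6c_1+2\pi c_2)|S|-c_3D=f_0|S|-c_3D.\qquad∎$$

For a dyadic square $Q\subseteq[0,L]^2$ of side $\ell\ge1$, let $D(Q)$ be the total defect of the wedges whose apex is within distance 100 of $Q$. For each fixed $\ell$ we have $\sum_QD(Q)\lesssim D$.

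**Lemma 11.** For each such $Q$ there is a rigid motion $T$ such that $w_Q(p)=\operatorname{dist}(Tp,\Lambda)$ satisfies

$$\|u_S-w_Q\|_{L^2(Q)}\lesssim\ell\sqrt{D(Q)}.$$

*Proof.* Both functions are bounded, so we may assume that $D(Q)$ is less than a small absolute constant. Let $e_s^2$ be the total defect of the wedges at $s$.

Each $s\in S$ within distance 100 of $Q$ then has exactly six wedges, and its cell is within $O(e_s)$ of a regular hexagon of inradius $h_0$ centered at $s$. All cell angles are close to $2\pi/3$, so exactly three cells meet at each Voronoi vertex within distance 50 of $Q$. The neighbors of $s$ are its reflections in the sides of its cell. It follows that the Delaunay cells meeting $Q$ are triangles, and each of their vertices $s$ is surrounded by six triangles. Each of these six is within $O(e_s)$ of an equilateral triangle of side $2h_0$.

Map the six triangles around such a vertex onto the six triangles around a point of $\Lambda$, preserving orientation and affinely on each triangle. Where two of these charts overlap, they differ by a unique orientation-preserving symmetry of $\Lambda$. Since $Q$ is simply connected, continuing one chart along paths gives a well-defined Lipschitz map $\Psi:Q\to\mathbb R^2$. We do not need $\Psi$ to be injective.

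On a triangle with vertex $s$,

$$\operatorname{dist}(\nabla\Psi,SO(2))\lesssim e_s,\qquad|u_S(p)-\operatorname{dist}(\Psi(p),\Lambda)|\lesssim e_s.$$

The first bound is immediate. For the second, the circumcenter and the edge midpoints cut the triangle into three quadrilaterals, each inside the Voronoi cell of one vertex. So $u_S$ is the distance to the nearest vertex of the triangle. The same holds in the image triangle, and $\Psi$ changes distances within the triangle by $O(e_s)$.

The left sides of both bounds therefore have $L^2(Q)$ norm $O(\sqrt{D(Q)})$. Apply Lemma 2, and use the fact that $\operatorname{dist}(\cdot,\Lambda)$ is 1-Lipschitz. ∎

**Proof of Theorem 3(b).** Work on the good event and let $S$ be optimal. Write $Q_0=[0,L]^2$, and let $Q^+$ be the parent of a dyadic square $Q$. Using squares of side at least 1, we have the telescoping sum

$$u_S=w_{Q_0}+\sum_{Q\ne Q_0}(w_Q-w_{Q^+})1_Q+\sum_{Q\text{ of side }1}(u_S-w_Q)1_Q.$$

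All $O(L^2)$ terms belong to one small family that does not depend on $S$. Indeed, a rigid motion modulo translations of $\Lambda$ has three bounded parameters, and $u_S$ on a unit square is determined by $O(1)$ nearby points. The dependence on these parameters is $O(L)$-Lipschitz.

By Lemma 11, a term of either sum indexed by a square of side $\ell$ has $L^2$ norm $O(\ell\sqrt{D(Q^+)})$. By Cauchy–Schwarz, these norms add up to $O(L\sqrt D)$ at each of the $O(\log m)$ scales. Lemma 6(a) gives

$$|\nu(u_S)|\lesssim\sigma L+\sigma L\sqrt D\log m+\sigma^2L^2.$$

Note that $\sigma L\le\sigma^2L^2$. Combining this bound with Lemma 10 and minimizing over $D$,

$$W_{IP}=f_0|S|+\int u_S+\nu(u_S)\ge L^2\big(1-O(\sigma^2\log^2m)\big).$$

For the upper bound, consider the hexagonal cells of $\Lambda$ contained in $Q_0$. In the cell $V$ with center $s$, open a point $s'\in P$ with $|s'-s|\lesssim\sigma$, and assign the clients in $V$ to it. Put

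$$w(p)=(|p-s'|-|p-s|)1_V(p).$$

By central symmetry, $\int w$ is unchanged when $s'$ is replaced by $2s-s'$. Averaging the two choices and using (8) gives $\int w\lesssim\sigma^2$. The possible functions $w$ form a small family with $\|w\|_2\lesssim\sigma$, so also $|\nu(w)|\lesssim\sigma^2$.

Open every point outside these hexagons, at expected cost $O(mL)$. By (17),

$$\mathbb EW_{IP}\le L^2(1+O(\sigma^2))+O(mL)=L^2(1+O(\sigma^2)).$$

The result follows from (5). ∎

## 5. The case of k close to n

In this range the problem splits into small clusters, and a gap first appears in clusters of four points. Let $\mathcal V$ be the Lebesgue measure of the set of $(y_1,y_2,y_3)\in(\mathbb R^2)^3$ for which $Y=\{0,y_1,y_2,y_3\}$ satisfies $F_{IP}(Y,1)>F_{LP}(Y,1)$. Put $\kappa=\mathcal V/(3\pi^3)$.

**Theorem 4.** We have $0<\kappa<\infty$. If $k\to\infty$ and $(n-k)/n^{2/3}\to\tau\in[0,\infty]$, then

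$$\Pr\big(z_{IP}(k)=z_{LP}(k)\big)\to e^{-\kappa\tau^3}.$$

We separate the two programs by a local configuration that occurs with positive density, as Frieze and Pegden [8] did for the traveling salesman problem and its relaxations. The cluster counts are of a standard kind; see Penrose [15]. Let $G(r)$ be the graph joining points at distance at most $r$.

Call a set *tame at $f$* if it satisfies three conditions:

- $F_{LP}=F_{IP}$ at $f$;
- the total masses of the optimal LP solutions form an interval with integer endpoints;
- every integer in this interval is the size of an optimal integer solution.

**Lemma 12.** (a) If $r\ge f$, the problem at price $f$ separates over the components of $G(r)$.

(b) A set of at most three points is tame at every $f$.

(c) If $Y$ is the vertex set of a square of side $f/\sqrt2$, then $F_{IP}(Y,f)-F_{LP}(Y,f)\gtrsim f$. This remains true if each vertex moves by at most a small constant times $f$.

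*Proof.* (a) An optimal solution sends no demand farther than $f$, since adding mass at the client would be cheaper.

(b) Label three points so that $d_{12}=a\le d_{13}=b\le d_{23}$. The values of $z_{IP}$ at $k=1,2,3$ are $a+b,\ a,\ 0$, which form a convex sequence. Take $u=(f,f,f)$ if $f\le a$, take $u=(a,f,f)$ if $a\le f\le b$, and take $u=(b,a,f)$ if $f\ge b$. In each case $\sum_i(u_i-d_{ij})^+\le f$ for all $j$, and $\sum_iu_i=F_{IP}$. By Lemma 3, $F_{LP}=F_{IP}$ for all $f$.

For two points at distance $a$, use $u=(\min(f,a),f)$. The case of one point is trivial. In all cases the optimal masses form the interval between the one-sided slopes of $F_{LP}=F_{IP}$. Since $z_{IP}$ is convex, each integer in this interval is attained by an optimal integer solution.

(c) Scale so that the side is 1 and $f=\sqrt2$. Then

$$F_{IP}=\min(4f,\,3f+1,\,2f+2,\,f+2+\sqrt2)=2+2\sqrt2>4.8.$$

Putting mass $1/3$ at each vertex costs $(4\sqrt2+8)/3<4.6$. Both optima are continuous in the points. ∎

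By (a) and (b), a four-point set with a gap at price $f$ is connected in $G(f)$. Together with (c), this shows that $0<\mathcal V<\infty$.

**Proof of Theorem 3(c).** Take a Poisson process $P$ of intensity 1 on a large torus. Compare $F_*(P,f)$ with

$$f|P|-\sum_{\{p,q\}\subseteq P}(f-|p-q|)^+,$$

where the sum is over pairs of distinct points. This expression has mean $f-\pi f^3/6$ per unit area. The two quantities agree on components of $G(f)$ with at most two points. On any other component they differ by $O(f)$ times its number of two-edge paths. Such paths have density $O(f^4)$, which proves the expansion of $v_*$.

A component contributes to $F_{IP}-F_{LP}$ only if it has at least four points, and then it contributes at most $f$ per point. Connected four-point sets have density $O(f^6)$, so $v_{IP}-v_{LP}\lesssim f^7$.

By the Mecke formula, components of the shape in Lemma 12(c) have density at least a constant times $f^6e^{-4\pi f^2}$. Hence $v_{IP}(f)-v_{LP}(f)\gtrsim f^7e^{-4\pi f^2}$ for every $f>0$. ∎

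**Proof of Theorem 4.** We may assume that $k<n$ and, by passing to subsequences, that $k/n$ converges. If the limit is less than 1, then $\tau=\infty$, and the claim follows from Theorems 1 and 2 and Corollary 1. So let $t=n-k=o(n)$.

Scale the sample by $\sqrt n$. By convexity, there is a price $f^*>0$ at which some optimal LP solution has mass $k$. Lemma 12(a) gives two implications, valid whenever $f^*\le2r$.

(i) If a component of $G(2r)$ has $F_{IP}>F_{LP}$ at $f^*$, then $z_{IP}(k)>z_{LP}(k)$.

(ii) If every component of $G(2r)$ is tame at $f^*$, then $z_{IP}(k)=z_{LP}(k)$. Indeed, $k$ lies in the sum of the intervals of optimal masses, so it is a sum of integers taken from those intervals.

Suppose first that $\tau>0$, so that $t\to\infty$. Define $r$ by $\pi nr^2/2=t$. We claim that $f^*/r\to1$ in probability.

Consider an optimal LP solution at a fixed price $f$. Each component of $G(f)$ has mass at least 1, and with probability one each isolated edge has mass exactly 1. So $n$ minus the total mass lies between the number of isolated edges and the number of edges.

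For $f=(1\pm\eta)r$, the number of edges has mean $(1+o(1))(1\pm\eta)^2t$ and variance $O(t)$. The expected number of edges that are not isolated is $O(nr^4)=o(t)$. Optimal masses are nonincreasing in the price. Hence $|f^*/r-1|\le\eta$ with probability tending to 1, for each fixed $\eta\in(0,1/2)$. This proves the claim.

If $\tau=\infty$, then $nr^6=8t^3/(\pi^3n^2)\to\infty$. Count the components of $G(2r)$ that lie within a sufficiently small constant times $r$ of a square of side $r/\sqrt2$. The mean of this count is $\asymp nr^6$. Distinct components are disjoint, and a given configuration is isolated with probability $1-O(r^2)$. So the second factorial moment is at most $1+o(1)$ times the square of the mean. Such a component therefore exists with probability tending to 1. By Lemma 12(c) and the claim, (i) applies with probability tending to 1.

Now let $0<\tau<\infty$. Since $nr^8\to0$, with probability tending to 1 every component of $G(2r)$ has at most four points. Let $Z$ count the four-point subsets with a gap at price $r$. Then

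$$\mathbb EZ\sim\binom n4\frac{\mathcal Vr^6}{n^3}\to\kappa\tau^3.$$

In the $j$th factorial moment of $Z$, tuples of disjoint sets contribute $(\kappa\tau^3)^j+o(1)$. The other tuples contribute $o(1)$, since a connected union of $s\ge5$ points gives a factor $O(nr^{2(s-1)})=o(1)$. Thus $Z$ is asymptotically Poisson, and $\Pr(Z=0)\to e^{-\kappa\tau^3}$.

It remains to pass from the price $r$ to $f^*$. Call a four-point set *critical* if it is connected in $G(2r)$ and one of $F_{LP},F_{IP}$ has a breakpoint in $[(1-2\eta)r,(1+2\eta)r]$. The expected number of critical sets is $O(nr^6\mathcal V_\eta)$, where $\mathcal V_\eta$ is the measure of the critical configurations $\{0,y_1,y_2,y_3\}$ for $r=1$.

As $\eta\downarrow0$, these bounded sets of configurations decrease to a set on which 1 is a breakpoint. By scaling, that set meets each ray from the origin of $\mathbb R^6$ in finitely many points. Hence $\mathcal V_\eta\to0$.

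Suppose that $|f^*/r-1|\le\eta$. For a four-point component that is not critical, $F_{IP}-F_{LP}$ is affine and nonnegative on the interval above. So it is either positive at both $r$ and $f^*$, or zero throughout. In the second case the optimal mass at $f^*$ is the common integer slope, and the component is tame. Letting $n\to\infty$ and then $\eta\to0$, we conclude from (i) and (ii) that the events $\{z_{IP}(k)=z_{LP}(k)\}$ and $\{Z=0\}$ differ with probability $o(1)$.

Finally, if $\tau=0$, define $r$ using some $t'\ge t$ with $t'\to\infty$ and $t'=o(n^{2/3})$. The edge count gives $f^*\le2r$ with probability tending to 1. Since $nr^6\to0$, all components of $G(2r)$ have at most three points with probability tending to 1. Then (ii) applies. ∎

## 6. The simple plant location problem

The quantities $F_{IP}$ and $F_{LP}$ are the values of the simple plant location problem with a common fixed cost $f$ and of its relaxation. For uniform points in the unit square, the limiting relative gap $1-(\alpha/\beta)^{2/3}\approx.00189$ is obtained in [1] when $n^{\epsilon-1/2}\le f\le n^{1-\epsilon}$, with $\epsilon>0$ fixed. Our estimates extend this down to the scale $f\asymp n^{-1/2}$, where the limit depends on $f\sqrt n$.

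**Theorem 5.** Let $X=\{X_1,\dots,X_n\}$, and consider the relative gap $1-F_{LP}(X,f)/F_{IP}(X,f)$.

(a) If $f\sqrt n\to\infty$ and $f\le1$, it tends a.s. to $1-(\alpha/\beta)^{2/3}$.

(b) If $f\sqrt n\to s\in(0,\infty)$, it tends a.s. to $1-v_{LP}(s)/v_{IP}(s)>0$. As $s\to\infty$, this limit exceeds $1-(\alpha/\beta)^{2/3}$ by an amount $\asymp s^{-4/9}(\log s)^{-1/3}$. As $s\to0$, it is $\asymp s^6$.

*Proof.* Rescaling (3) gives a.s.

$$F_*(X,f)=\sqrt n\,v_*(f\sqrt n)+O(f\sqrt{n\log n}).$$

The error is negligible in both ranges. Now apply Theorem 3, noting that $3f_0/\pi=(\alpha/\beta)^2$. ∎

## 7. Conclusion

For uniform points in the square and $k\to\infty$, the limiting gap $\gamma$ found in [1] persists for all $k=o(n)$. When $k/n\to c\in(0,1)$, the limit is a positive number $g(c)$. It exceeds $\gamma$ for small $c$, by an amount of order $c^{2/3}(\log(1/c))^{-1/3}$, and it vanishes quadratically as $c\to1$. So $g$ has a maximum larger than $\gamma$ at an interior point. Exactness of the relaxation sets in when $n-k$ is of order $n^{2/3}$.

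We leave three questions open: (i) the value of $\max_c g(c)$, and whether $g$ is unimodal; (ii) whether $(g(c)-\gamma)c^{-2/3}(\log(1/c))^{1/3}$ converges as $c\to0$; (iii) the exact order of $\sqrt c\,\varphi_{IP}(c)-\beta$.
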